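# Convex Integral Functionals and Projections from the Bidual

Claude

*Autonomous unpublished manuscript*

## §1. Introduction.

Consider a complete probability space $(T,\mathcal A,\mu)$, a real Banach space $X$, and the functional

$$I_f(x)=\int_T f(t,x(t))\,\mu(dt)\tag{1}$$

which a convex integrand $f$ defines on the Bochner space $L^1_X$. A bounded minimizing sequence in a problem involving $I_f$ may have cluster points only in the bidual of $L^1_X$. One then needs to know the value of the biconjugate $I_f^{**}$ at such a point, and how to get back from the point to a function.

For separable reflexive $X$, a theorem of Rockafellar [19, Theorem 3], [20] settles both matters. Each element $z$ of the bidual is the sum of a function $x$ and a singular functional $z_s$, and under mild finiteness assumptions

$$I_f^{**}(z)=I_f(x)+J(z_s),\tag{2}$$

where $J$ is a support function. The mapping $z\mapsto x$ is a linear projection of norm one. Levin [16], Castaing and Valadier [4], and more recently Garrido, Pérez-Aros and Vilches [9] have computed conjugates on duals of $L^\infty$ spaces without reflexivity. Those formulas do not provide a way back from the bidual to $L^1_X$.

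The existence of any bounded projection onto $L^1_X$ has been studied as a problem in its own right. A Banach space is called *constrained* if it is the range of a linear projection of norm at most one on its bidual. If $L^1_X$ is constrained, then so is $X$. The question is when the converse holds.

Rao [17] and Emmanuele [8] related complementation in the bidual to complementation in the space $\operatorname{cabv}(\mu,X)$ of $\mu$-continuous vector measures of bounded variation. Drewnowski and Emmanuele [7] showed that, for Lebesgue measure, the latter fails whenever $X$ contains $c_0$. They conjectured that it fails whenever $X$ lacks the Radon–Nikodým property. Freniche and Rodríguez-Piazza disproved this by treating Banach lattices without $c_0$ (see [8]). Positive results are also known for preduals of von Neumann algebras and for certain quotient spaces [8, 18]. All the positive results known to us use either the Radon–Nikodým property or some special structure of $X$.

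We show here that for separable spaces the obvious necessary condition is sufficient, and that this is one case of a theorem about convex integrands. Let $X$ be separable, and suppose that for almost every $t$ there is a linear projection $P_t$ of $X^{**}$ onto $X$ with

$$\|P_t\zeta\|\le\|\zeta\|,\qquad f_t(P_t\zeta)\le f_t^{**}(\zeta),\tag{3}$$

where $f_t=f(t,\cdot)$. *No measurability is required of $P_t\zeta$, either in $t$ or in $\zeta$.* Theorem 2 then gives a contractive linear projection $\Pi$ of the bidual onto $L^1_X$ such that, under the same finiteness assumptions as in (2),

$$I_f^{**}(z)\ge I_f(\Pi z)+J(z_s).\tag{4}$$

Countably many integrands can be treated at once, and the range space may vary with $t$.

The method also proves that *if $X$ is weakly compactly generated, in particular if it is separable, and $1\le p\le\infty$, then $L^p_X$ is constrained if and only if $X$ is* (Theorem 3). Some restriction on $X$ is needed even when $c_0$ is absent. In §5 we prove the Drewnowski–Emmanuele conjecture, for Lebesgue measure, in the class of strongly regular spaces. The dual of the James tree space is then a counterexample to the unrestricted statement. For projections of norm greater than one we obtain the analogous separable result only under an additional set-theoretic hypothesis.

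The first step, in §2, assigns to an element of the bidual a function $\zeta:T\to X^{**}$. The main difficulty is that $t\mapsto P_t\zeta(t)$ need not be measurable, even when $P_t$ is independent of $t$. In §3 we average this function against a finitely additive extension of $\mu$. The extension can be chosen so that any one prescribed element of the bidual becomes a Bochner integrable function. A minimality argument then passes from one element to all of them.

## §2. Pointwise Values of Elements of the Bidual.

In this section and the next, $X$ is separable and $Y=X^*$. Measurability in $Y$ refers to the Borel sets of the weak\* topology. The space $L^\infty_Y$ of essentially bounded functions measurable in this sense is the dual of $L^1_X$ [12]. Thus the bidual of $L^1_X$ is $L^{\infty*}_Y$.

We use two standard results.

*Selection* [4, Theorems III.22 and III.23]. If $G\subset T\times Y^n$ is product measurable, its projection on $T$ is measurable. On that projection there is a measurable function whose graph lies in $G$.

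*Lifting* [12]. There are positive, multiplicative, unital linear functionals $\rho_t$ on $L^\infty$, for $t\in T$, such that each $b\in L^\infty$ satisfies $\rho_t(b)=b(t)$ almost everywhere. In particular, if $\rho_t(1_A)=1$ and $b\le r$ almost everywhere on $A$, then $\rho_t(b)\le r$.

For $z\in L^{\infty*}_Y$ and $b\in L^\infty$, put $(bz)(y)=z(by)$. The set function $v_z(A)=\|1_Az\|$ is finitely additive, since elements of the unit ball of $L^\infty_Y$ can be patched together along disjoint sets. Call $z$ *absolutely continuous* if $v_z$ is countably additive. Call it *singular* if $1_{T_n}z=0$ for some measurable sets $T_n\uparrow T$. These two classes are linear subspaces with intersection $\{0\}$.

By the Yosida–Hewitt theorem [23], $v_z$ is the sum of a countably additive measure and a nonnegative finitely additive measure vanishing on sets $T_n\uparrow T$. Hence $1_{T_n}z$ converges in norm to an absolutely continuous functional $z_a$, and $z_s=z-z_a$ is singular. The mapping $z\mapsto z_a$ is linear, and $v_{z_a}\le v_z$.

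For absolutely continuous $z$, let $|z|$ be the density of $v_z$, and let $[z,y]$ be the density of $A\mapsto z(1_Ay)$. This is the usual formalism of lattice-normed spaces [15]. The bracket is $L^\infty$-bilinear, and

$$\big|[z,y]\big|\le |z|\,\|y(\cdot)\|\quad\text{almost everywhere}.\tag{5}$$

For $x\in L^1_X$ we have $|x|=\|x(\cdot)\|$ and $[x,y]=\langle x(\cdot),y(\cdot)\rangle$. Let $W$ denote the space of absolutely continuous functionals $w$ with $|w|\in L^\infty$.

A *normal convex integrand* is a product measurable function $f:T\times X\to(-\infty,+\infty]$ such that each $f_t$ is convex, lower semicontinuous and somewhere finite. Put

$$g(t,y)=\sup_{x\in X}\{\langle x,y\rangle-f(t,x)\},\qquad f_t^{**}(\zeta)=\sup_{y\in Y}\{\langle\zeta,y\rangle-g(t,y)\}\tag{6}$$

for $y\in Y$ and $\zeta\in X^{**}$. The function $g$ is product measurable, because the first supremum can be taken along countably many measurable selections of the epigraph of $f_t$, as in [19, Proposition 2]. For absolutely continuous $z$, define the measurable function

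$$f[z]=\operatorname*{ess\,sup}_{y\in L^\infty_Y}\big\{[z,y]-g(\cdot,y(\cdot))\big\}.\tag{7}$$

Selecting $y(t)$ with $g(t,y(t))<+\infty$ and truncating, we see that $f[z]>-\infty$ almost everywhere. Also $f[1_Az]=f[z]$ on $A$.

An integral is taken to be $+\infty$ when the positive part of its integrand is not summable. We call $f$ *admissible* if $I_f(x)<+\infty$ for some $x\in L^1_X$ and the set

$$D=\{y\in L^\infty_Y\mid I_g(y)<+\infty\}$$

is nonempty. In that case $I_f$ and $I_g$ are conjugate to each other [4, Theorem VII.7], so that $I_f^{**}(z)=\sup_{y\in D}\{z(y)-I_g(y)\}$. Put $J(z_s)=\sup_{y\in D}z_s(y)$.

**Proposition 1.** *Let $f$ be a normal convex integrand. For $x\in L^1_X$ one has $f[x]=f(\cdot,x(\cdot))$ almost everywhere. If $f$ is admissible, then*

$$I_f^{**}(z)=\int_T f[z_a]\,d\mu+J(z_s),\qquad z\in L^{\infty*}_Y.\tag{8}$$

*Proof.* Clearly $f[x]\le f(\cdot,x(\cdot))$. Suppose that $f[x]<r<f(\cdot,x(\cdot))$ on a set of positive measure. Since $f_t^{**}=f_t$ on $X$, we can select $y(t)$ on that set with $\langle x(t),y(t)\rangle-g(t,y(t))>r$. Restricting to a subset of positive measure on which $y$ is bounded contradicts (7).

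For (8) we use the patching argument of [20]. The functions $[z_a,y]-g(\cdot,y(\cdot))$, $y\in D$, are summable, and by patching they form an upward directed family. Their essential supremum is $f[z_a]$, because an arbitrary $y$ agrees on $\{g(\cdot,y(\cdot))\le n\}$ with an element of $D$. Therefore

$$\int_T f[z_a]\,d\mu=\sup_{y\in D}\{z_a(y)-I_g(y)\}.$$

This gives $\le$ in (8). Conversely, take $y',y''\in D$ and sets $T_n\uparrow T$ with $1_{T_n}z_s=0$. Let $y_n$ equal $y'$ on $T_n$ and $y''$ elsewhere. Then

$$z(y_n)-I_g(y_n)\longrightarrow z_a(y')-I_g(y')+z_s(y''),$$

which gives $\ge$. ∎

To use hypothesis (3), we need actual points of $X^{**}$ that depend linearly on the functional.

**Theorem 1.** *Let $X$ be separable, and let $\mathcal F$ be a countable family of normal convex integrands. There are linear mappings $\Lambda_t:W\to X^{**}$ such that, for each $w\in W$, $x\in L^\infty_X$ and $f\in\mathcal F$, the following hold for almost every $t$:*

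$$\|\Lambda_tw\|\le |w|(t),\tag{9}$$

$$\Lambda_tx=x(t),\tag{10}$$

$$f_t^{**}(\Lambda_tw)\le f[w](t).\tag{11}$$

*The exceptional sets may depend on $w$ and $x$.*

*Proof.* The argument is modelled on Łoś's theorem for ultraproducts. Let $(e_j)$ be dense in $X$, and let $(g_j)$ enumerate the conjugates of the members of $\mathcal F$. A *pattern* is a finite list of conditions on $(s,y_1,\dots,y_n)\in T\times Y^n$, each of one of the forms

$$y_i+y_l=y_m,\qquad \|y_i\|\le r,\qquad r\le\langle e_j,y_i\rangle\le r',\qquad g_j(s,y_i)\le r,\tag{12}$$

with $r,r'$ rational. There are countably many patterns. For each pattern $\pi$, the set $A_\pi$ of those $s$ at which it can be satisfied is measurable. Outside one null set, therefore, $\rho_t(1_{A_\pi})=1_{A_\pi}(t)$ for all $\pi$. On that null set put $\Lambda_t=0$.

Fix any other $t$. Let $\iota=(F,k)$ range over the directed set of pairs consisting of a finite set $F\subset Y$ and a positive integer $k$. For each $\iota$ choose a pattern $\pi(\iota)$ that is satisfied at $t$ by the elements of $F$ and contains:

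- all relations $y+y'=y''$ holding among the elements of $F$;
- for $y\in F$ and $j\le k$, bounds of the forms (12), accurate to within $1/k$, for $\|y\|$, for $\langle e_j,y\rangle$, and for $g_j(t,y)$ when this is finite.

Then $t\in A_{\pi(\iota)}$, so $\rho_t(1_{A_{\pi(\iota)}})=1$. By selection there are functions $y^\iota\in L^\infty_Y$, one for each $y\in F$, which satisfy the pattern throughout $A_{\pi(\iota)}$ and vanish elsewhere.

Take an ultrafilter containing the tails of the directed set, and define along it

$$\langle\Lambda_tw,y\rangle=\lim_\iota\rho_t\big([w,y^\iota]\big).$$

By (5), the right side is bounded in absolute value by $\rho_t(|w|)\|y\|$. It is linear in $w$ and additive in $y$, hence also continuous and linear in $y$. This defines $\Lambda_t$ and proves (9).

The bounds on $\langle e_j,y^\iota(s)\rangle$ show that $\Lambda_t$ maps the constant function $e_j$ to $e_j$. Applying (9) to $x-e_j$, we obtain almost everywhere

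$$\|\Lambda_tx-e_j\|\le\|x(t)-e_j\|\quad\text{for all }j.$$

This proves (10).

Finally, fix $w$ and $f$, and put $B_r=\{f[w]\le r\}$. For almost every $t$ we have $\rho_t(1_{B_r})=1_{B_r}(t)$ for all rational $r$. Take such a $t$ outside the first null set, a rational $r\ge f[w](t)$, and $y\in Y$ with $g(t,y)<+\infty$. For all sufficiently large $\iota=(F,k)$, definition (7) gives

$$[w,y^\iota]\le r+g(t,y)+1/k\quad\text{almost everywhere on }A_{\pi(\iota)}\cap B_r.$$

Applying $\rho_t$ and passing to the limit yields $\langle\Lambda_tw,y\rangle-g(t,y)\le r$. This proves (11). ∎

We record the form that (2) takes in an arbitrary separable space.

**Corollary.** *Let $z\in L^{\infty*}_Y$, let $\mathcal F$ be a countable family of admissible normal convex integrands, and let $(y_n)$ be a sequence in $L^\infty_Y$. There is a function $\zeta:T\to X^{**}$ such that, almost everywhere, $\langle\zeta(t),y_n(t)\rangle=[z_a,y_n](t)$ for all $n$ and $f_t^{**}(\zeta(t))=f[z_a](t)$ for all $f\in\mathcal F$. In particular,*

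$$I_f^{**}(z)=\int_T f_t^{**}(\zeta(t))\,\mu(dt)+J(z_s),\qquad f\in\mathcal F.\tag{13}$$

*Proof.* Enlarge $(y_n)$ so that the essential suprema defining $f[z_a]$, $f\in\mathcal F$, can be taken along this sequence. Apply Theorem 1 to $\mathcal F$ together with the integrands $\pm\langle x,y_n(t)\rangle$. On $A_k=\{k-1\le|z_a|<k\}$, put $\zeta(t)=\Lambda_t(1_{A_k}z_a)$.

For the linear integrands, (11) gives the first assertion. That assertion implies $f_t^{**}(\zeta(t))\ge f[z_a](t)$, and (11) gives the reverse inequality. Now use (8). ∎

## §3. The Projection Theorem.

Let $\Gamma:T\to X$ be a multifunction with measurable graph whose values are closed linear subspaces. The principal case is $\Gamma(t)\equiv X$. Write $L^p_\Gamma$ for the space of $x\in L^p_X$ with $x(t)\in\Gamma(t)$ almost everywhere.

Since $\Gamma$ has a pointwise dense sequence of measurable selections [19, Theorem 1], the annihilator of $L^1_\Gamma$ is

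$$N=\{y\in L^\infty_Y\mid y(t)\in\Gamma(t)^\perp\text{ almost everywhere}\}.$$

We identify $(L^1_\Gamma)^{**}$ with $N^\perp$, and $\Gamma(t)^{**}$ with $\Gamma(t)^{\perp\perp}\subset X^{**}$. The space $N^\perp$ is closed and stable under multiplication by $L^\infty$. It therefore contains $z_a$ whenever it contains $z$.

**Theorem 2.** *Let $X$ be separable, let $\Gamma$ be as above, and let $\mathcal F$ be a countable, possibly empty, family of normal convex integrands. Suppose that for almost every $t$ there is a linear projection $P_t$ of $\Gamma(t)^{**}$ onto $\Gamma(t)$ satisfying (3) for all $\zeta\in\Gamma(t)^{**}$ and $f\in\mathcal F$.*

*Then there is a linear projection $\Pi$ of $(L^1_\Gamma)^{**}$ onto $L^1_\Gamma$, commuting with multiplication by $L^\infty$, such that for each $z$ and each $f\in\mathcal F$,*

$$\|(\Pi z)(t)\|\le|z_a|(t),\qquad f(t,(\Pi z)(t))\le f[z_a](t)\tag{14}$$

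*almost everywhere. In particular $\|\Pi\|\le1$, and (4) holds for every admissible $f\in\mathcal F$.*

The proof needs a way to average nonmeasurable functions. Consider the space of all real functions on $T$ that are bounded outside a null set. A *mean* is a linear functional $\nu$ on this space such that

$$\nu(u)\le\int_T b\,d\mu\quad\text{whenever }b\in L^\infty\text{ and }u\le b\text{ almost everywhere}.\tag{15}$$

A mean is positive, ignores null sets, and extends the integral. The inductive step in the next proof is the classical device for extending a measure to a countable partition; compare Bierlein [1].

**Proposition 2.** *Let $N_1,N_2,\dots$ be arbitrary functions from $T$ to the positive integers. There are a mean $\nu$ and measurable functions $n_1,n_2,\dots$ from $T$ to the positive integers such that $\nu(1_{\{N_k\ne n_k\}})=0$ for every $k$.*

*Proof.* Call a set *thick* if it meets every measurable set of positive measure. We construct thick sets $T=E_0\supset E_1\supset\cdots$ and measurable functions $n_k$ with $N_k=n_k$ on $E_k$.

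Given $E_{k-1}$, let $H_n$ be a measurable hull of $S_n=E_{k-1}\cap\{N_k=n\}$. Thus $H_n\supset S_n$, and every measurable subset of $H_n$ of positive measure meets $S_n$. The sets $H_n$ cover $E_{k-1}$, hence almost all of $T$. Let $n_k(t)$ be the least $n$ with $t\in H_n$, or $1$ if there is none. Put

$$E_k=E_{k-1}\cap\{N_k=n_k\}.$$

A set of positive measure meets some $H_n\cap\{n_k=n\}$ in positive measure. This intersection contains a point of $S_n$, and that point belongs to $E_k$. So $E_k$ is thick.

Now put

$$q(u)=\inf\Big\{\int_T b\,d\mu\ \Big|\ b\in L^\infty,\ u\le b\text{ almost everywhere on some }E_k\Big\}.$$

This is finite because the sets $E_k$ are thick, and sublinear because they decrease. By the Hahn–Banach theorem there is a linear functional $\nu\le q$. It satisfies (15), and $0\le\nu(1_{\{N_k\ne n_k\}})\le q(1_{\{N_k\ne n_k\}})\le0$. ∎

*Proof of Theorem 2.* Let $\delta(t,x)$ be $0$ for $x\in\Gamma(t)$ and $+\infty$ otherwise. Its conjugate and biconjugate are the indicators of $\Gamma(t)^\perp$ and $\Gamma(t)^{**}$. An absolutely continuous $w$ belongs to $N^\perp$ exactly when $\delta[w]\le0$. Add $\delta$ to $\mathcal F$, which does not affect the hypothesis, and put $W_\Gamma=W\cap N^\perp$.

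Let $\mathcal S$ be the set of linear mappings $\Phi:W_\Gamma\to W$ which fix every element of $L^\infty_\Gamma$ and satisfy

$$|\Phi w|\le|w|,\qquad f[\Phi w]\le f[w]\qquad(w\in W_\Gamma,\ f\in\mathcal F).\tag{16}$$

The condition for $\delta$ shows that these mappings take values in $W_\Gamma$. Hence $\mathcal S$ is closed under composition. It contains the identity.

*Step 1. Every mean determines an element of $\mathcal S$.*

Take $\Lambda_t$ from Theorem 1. For $w\in W_\Gamma$, inequality (11) for $\delta$ gives $\Lambda_tw\in\Gamma(t)^{**}$ almost everywhere. So

$$h_w(t)=P_t\Lambda_tw\in X$$

is defined almost everywhere. Up to null sets it depends linearly on $w$ and satisfies

$$\|h_w(t)\|\le|w|(t),\qquad f(t,h_w(t))\le f[w](t).$$

Moreover $h_x=x$ almost everywhere for $x\in L^\infty_\Gamma$. Given a mean $\nu$, define

$$(\Phi_\nu w)(y)=\nu\big(\langle h_w(\cdot),y(\cdot)\rangle\big),\qquad y\in L^\infty_Y.\tag{17}$$

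Then $\Phi_\nu$ is linear and fixes $L^\infty_\Gamma$. By (15),

$$|(\Phi_\nu w)(y)|\le\int_T|w|(t)\,\|y(t)\|\,\mu(dt).$$

Thus $\Phi_\nu w\in W$ and $|\Phi_\nu w|\le|w|$.

Next fix $f\in\mathcal F$ and $y\in L^\infty_Y$. The measurable function $b=f[w]+g(\cdot,y(\cdot))$ has values in $(-\infty,+\infty]$ and majorizes $\langle h_w(\cdot),y(\cdot)\rangle$ almost everywhere. If $b$ is bounded on a measurable set $A$, then (15) gives $(\Phi_\nu w)(1_Ay)\le\int_A b\,d\mu$. It follows that $[\Phi_\nu w,y]\le b$. Since $y$ is arbitrary, $f[\Phi_\nu w]\le f[w]$. Hence $\Phi_\nu\in\mathcal S$.

*Step 2. For each $w\in W_\Gamma$ there is $\Phi\in\mathcal S$ with $\Phi w\in L^\infty_\Gamma$.*

Let $c$ be an essential bound for $|w|$, and let $(e_n)$ be dense in the ball of radius $c$ in $X$. Choose integers $N_k(t)$ such that $\|h_w(t)-e_{N_k(t)}\|\le1/k$ almost everywhere. Take $\nu$ and $n_k$ from Proposition 2, and put $x_k(t)=e_{n_k(t)}$. Then $x_k\in L^\infty_X$, and almost everywhere

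$$\|h_w(\cdot)-x_k(\cdot)\|\le 1/k+2c\,1_{\{N_k\ne n_k\}}.$$

By (17), $\|\Phi_\nu w-x_k\|\le1/k$ in $L^{\infty*}_Y$. Since $L^1_X$ is closed in its bidual, we obtain $\Phi_\nu w\in L^1_X\cap W_\Gamma=L^\infty_\Gamma$.

*Step 3. One element of $\mathcal S$ works for all $w$.*

We use the minimal seminorm argument from the theory of injective envelopes, due to Kaufman [14] and Hamana [11]. For fixed $w$, a functional $w'$ belongs to $W$ and satisfies $|w'|\le|w|$ and $f[w']\le f[w]$ for all $f\in\mathcal F$ exactly when

$$|w'(y)|\le\int_T|w|\,\|y(\cdot)\|\,d\mu,\qquad w'(1_Ay)\le\int_A\big(f[w]+g(\cdot,y(\cdot))\big)\,d\mu$$

for all $y$, all $f\in\mathcal F$, and all measurable $A$ on which the last integrand is bounded. These conditions define a weak\* compact set. By Tychonoff's theorem, $\mathcal S$ is compact for pointwise weak\* convergence.

Associate with $\Phi\in\mathcal S$ the seminorm $q_\Phi(w)=\|\Phi w\|$. The sets $\{\Psi\in\mathcal S\mid q_\Psi\le q_\Phi\}$ are nonempty, and they are closed because the norm is weak\* lower semicontinuous. Every chain of these seminorms therefore has a lower bound of the same kind. By Zorn's lemma there is $\Pi\in\mathcal S$ with $q_\Pi$ minimal.

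Given $w\in W_\Gamma$, use Step 2 to choose $\Phi\in\mathcal S$ with $x=\Phi\Pi w\in L^\infty_\Gamma$. We have $\Phi\Pi\in\mathcal S$ and $q_{\Phi\Pi}\le q_\Pi$, so these two seminorms are equal. Both $\Pi$ and $\Phi$ fix $x$. Consequently

$$\|\Pi w-x\|=q_\Pi(w-x)=q_{\Phi\Pi}(w-x)=\|\Phi\Pi w-x\|=0.$$

Thus $\Pi$ projects $W_\Gamma$ onto $L^\infty_\Gamma$.

*Step 4. Extension to the bidual.*

By (16), $\Pi(1_Aw)$ vanishes outside $A$, while $\Pi(1_{T\setminus A}w)$ vanishes on $A$. Hence $\Pi(1_Aw)=1_A\Pi w$.

The space $W_\Gamma$ is norm dense among the absolutely continuous elements of $N^\perp$. Extend $\Pi$ to these elements by continuity, and put $\Pi z=\Pi z_a$ in general. The result is a contractive projection onto $L^1_\Gamma$. It commutes with multiplication by indicator functions, and hence by all of $L^\infty$.

On $A_n=\{|z_a|\le n\}$, the function $\Pi z$ agrees with $\Pi(1_{A_n}z_a)$. So (14) follows from (16) and Proposition 1. Integrating (14) and using (8) gives (4). ∎

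## §4. Applications to Bochner Spaces and Convex Inequalities.

Recall that a Banach space is *weakly compactly generated* if it is the closed linear span of a weakly compact set. Every separable space has this property.

**Theorem 3.** *Let $1\le p\le\infty$.*

(a) *If $X$ is separable, $\Gamma$ is as in §3, and almost every $\Gamma(t)$ is constrained, then $L^p_\Gamma$ is constrained.*

(b) *If $X$ is weakly compactly generated, then the Bochner space $L^p_X$ is constrained if and only if $X$ is constrained.*

*Proof.* (a) Take $\Pi$ from Theorem 2. For $u\in(L^p_\Gamma)^{**}$, let $z$ be its image under the second adjoint of the inclusion $L^p_\Gamma\to L^1_\Gamma$. Let $p'$ be the conjugate exponent. If $b=\sum b_i1_{A_i}$ is a nonnegative simple function with disjoint sets $A_i$, then

$$\int_T b\,|z_a|\,d\mu\le\sum_i b_i\|1_{A_i}z\|=\sup\{z(y)\mid\|y(\cdot)\|\le b\}\le\|u\|\,\|b\|_{p'}.\tag{18}$$

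Thus $|z_a|$ has $L^p$ norm at most $\|u\|$. By (14), $u\mapsto\Pi z$ is a contractive projection onto $L^p_\Gamma$.

(b) The constant functions form a copy of $X$ in $L^p_X$, and integration projects onto it with norm one. A subspace complemented with norm one in a constrained space is constrained. This proves necessity.

Conversely, let $P:X^{**}\to X$ be a contractive projection. We repeat the proof of Theorem 2 with $\Gamma\equiv X$, with $P_t=P$, and with no integrands. In place of $L^\infty_Y$ we use the space $S_Y$ of simple $Y$-valued functions, with the essential supremum norm.

The definitions of $z_a$, $|z|$, $[z,y]$ and $W$ use only patching, so they apply to functionals on $S_Y$. The space $L^1_X$ embeds isometrically in $S_Y^*$, with $|x|=\|x(\cdot)\|$. Regarding $y\in Y$ as a constant function, define

$$\langle\Lambda_tw,y\rangle=\rho_t([w,y]).$$

Then (9) holds and $\Lambda_t$ fixes constants. Property (10) follows as before, since a Bochner measurable function is essentially separably valued. Steps 1 and 3, and the extension in Step 4 with the first inequality of (14), need no change. It remains to replace Step 2.

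Let $K$ be a symmetric, convex, weakly compact set with dense linear span, and let $|w|\le c$. Choose integers $N_k(t)$ with $\operatorname{dist}(h_w(t),N_k(t)K)<1/k$, and take $\nu$ and $n_k$ from Proposition 2.

Given $k$, choose $n$ with $\mu\{n_k>n\}\le1/k$. Then also $\nu(1_{\{N_k>n\}})\le1/k$. Choose $h'(t)\in nK$ within $1/k$ of $h_w(t)$ where $N_k(t)\le n$, and put $h'(t)=0$ elsewhere. Thus

$$\nu\big(\|h_w(\cdot)-h'(\cdot)\|\big)\le(1+c)/k.$$

For $A\in\mathcal A$, define $m(A)\in X^{**}$ by $\langle m(A),y\rangle=\nu(1_A\langle h'(\cdot),y\rangle)$. This functional is majorized by the support function of $\mu(A)nK$. That set is convex and weak\* closed in $X^{**}$, so it contains $m(A)$.

Weakly compact convex sets have the Radon–Nikodým property [2, 6]. Hence the measure $m$ has a density $x_k\in L^1_X$, and $\|\Phi_\nu w-x_k\|\le(1+c)/k$ in $S_Y^*$. It follows that $\Phi_\nu w\in L^1_X\cap W=L^\infty_X$, as Step 2 requires.

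We obtain a projection $\Pi:S_Y^*\to L^1_X$ with $|\Pi z|\le|z_a|$. Each $u\in(L^p_X)^{**}$ restricts to a functional $z$ on $S_Y$, and (18) finishes the proof. ∎

For example, Cúth and Kalenda [5] have recently shown that the Lipschitz-free space over $\ell^2$ is constrained. This space is separable and lacks the Radon–Nikodým property. By Theorem 3, all the spaces $L^p_X$ with values in it are constrained.

Rockafellar used (2) to obtain a criterion for weak compactness of level sets [19, Theorem 4]. In a nonreflexive space even the level sets of $\int\|x(t)\|^2\mu(dt)$ fail to be weakly compact. Nevertheless Theorem 2 gives an existence statement of the kind that compactness would supply. For scalar functions, this use of a projection goes back to Bukhvalov and Lozanovskii [3].

**Theorem 4.** *Assume the hypotheses of Theorem 2, with every $f\in\mathcal F$ nonnegative. Consider any family of unknowns $x_j\in L^1_\Gamma$, subject to bounds $\|x_j\|\le r_j<\infty$, and any system of inequalities of the form*

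$$I_f\Big(\bar x+\sum_j b_jx_j\Big)\le\alpha.\tag{19}$$

*In each inequality the sum is finite, $f\in\mathcal F$, $\bar x\in L^1_\Gamma$, $b_j\in L^\infty$, and $\alpha$ is real. If every finite subsystem has a solution within the given bounds, then so does the whole system.*

*Proof.* For each integrand that occurs, solvability gives a point where $I_f$ is finite, and nonnegativity gives $0\in D$. So $f$ is admissible and $J\ge0$.

Choose a solution of each finite subsystem. The resulting net has a cluster point $(z_j)$ in a product of weak\* compact balls of $(L^1_\Gamma)^{**}$. Multiplication by $b_j$ is weak\* continuous, and $I_f^{**}$ is weak\* lower semicontinuous. Therefore $I_f^{**}(\bar x+\sum b_jz_j)\le\alpha$ for every inequality of the system. By (4), the functions $x_j=\Pi z_j$ satisfy (19), and they obey the bounds. ∎

The second condition in (3) follows from the first whenever $f(t,x)=\varphi_t(\|x\|)$ with $\varphi_t$ convex, nondecreasing and lower semicontinuous. Indeed, $\varphi_t(\|\cdot\|)$ is then a weak\* lower semicontinuous convex extension of $f_t$ to $X^{**}$, and $f_t^{**}$ is the largest such extension. Thus Theorems 2 and 4 apply to integrands of Orlicz type on every separable constrained space.

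## §5. An Obstruction to Complementation.

In this section $X$ is an arbitrary Banach space, and $\mu$ is Lebesgue measure on the circle $T=\mathbb R/\mathbb Z$. We identify $x\in L^1_X$ with the measure $x\mu\in\operatorname{cabv}(\mu,X)$. If $L^1_X$ is complemented in its bidual, then it is complemented in $\operatorname{cabv}(\mu,X)$, by a theorem of Rao [17].

A *slice* of a set is a nonempty intersection of the set with an open half-space. A closed bounded convex set $C$ is *strongly regular* if each nonempty closed convex subset of $C$ has finite convex combinations of slices of arbitrarily small diameter. The space $X$ is strongly regular if its unit ball is. The set $C$ has the Radon–Nikodým property if every vector measure $m$ with $m(A)\in\mu(A)C$ for all $A$ has a Bochner density. It is enough to test this with Lebesgue measure [2].

**Theorem 5.** *Let $\mu$ be Lebesgue measure. If $L^1_X$ is complemented in $\operatorname{cabv}(\mu,X)$, then every strongly regular closed bounded convex set $C\subset X$ has the Radon–Nikodým property.*

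Step 1 below is the small oscillation property studied by Ghoussoub, Godefroy, Maurey and Schachermayer [10, Chapter IV]. Step 3 uses the idea, found in Talagrand [22], that a law of large numbers forces measurability.

*Proof.* Let $m(A)\in\mu(A)C$ for all $A$. The range of $m$ lies in a separable closed subspace $X_0$. Choose $y_k$ in the unit ball of $X^*$ with $\|x\|=\sup_k|\langle x,y_k\rangle|$ on $X_0$. Let $u_k$ be Borel densities of the measures $\langle m(\cdot),y_k\rangle$, bounded by a common constant $c$.

*Step 1.* We claim that for each $\varepsilon>0$ there is a countable measurable partition $(A_i)$ of $T$, up to a null set, with

$$\sup_k\sum_i\mu(A_i)\operatorname{osc}(u_k,A_i)\le\varepsilon.\tag{20}$$

Here $\operatorname{osc}$ denotes essential oscillation.

For $\mu(A)>0$, put $R_A=\{m(B)/\mu(B)\mid B\subset A,\ \mu(B)>0\}$. The closed convex hull of $R_A$ has finitely many slices $S_i$, given by inequalities $\langle x,y_i'\rangle>\alpha_i$, such that $\operatorname{diam}\sum\lambda_iS_i\le\varepsilon$ for some positive weights $\lambda_i$ of sum one.

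The density of $\langle m(\cdot),y_i'\rangle$ exceeds $\alpha_i$ on a subset of $A$ of positive measure. Inside these subsets choose disjoint sets $A_i$ with $\mu(A_i)=\eta\lambda_i$, where $\eta>0$ is small. Then $R_{A_i}\subset S_i$. Since $\operatorname{osc}(u_k,A_i)$ is the oscillation of $y_k$ on $R_{A_i}$, we have for every $k$

$$\sum_i\mu(A_i)\operatorname{osc}(u_k,A_i)\le\varepsilon\eta=\varepsilon\,\mu\Big(\bigcup_iA_i\Big).$$

A maximal disjoint family of such finite collections gives (20).

*Step 2.* For $\mu(B)>0$, put

$$\Delta_B(s_1,\dots,s_n)=\sup_k\Big|\frac1n\sum_{j=1}^n u_k(s_j)-\frac1{\mu(B)}\int_Bu_k\,d\mu\Big|.$$

Let the points $s_j$ be independent and uniformly distributed on $B$. Let $p_{n,i}$ be the proportion of the first $n$ points lying in $A_i$, and put $p_i=\mu(A_i\cap B)/\mu(B)$. Comparing $u_k$ with its essential bounds on each $A_i$, we obtain almost surely

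$$\Delta_B\le c\sum_i|p_{n,i}-p_i|+\varepsilon/\mu(B).$$

The expectation of the sum tends to zero by the law of large numbers. Since $\varepsilon$ is arbitrary, the expectation of $\Delta_B$ tends to zero as $n\to\infty$.

*Step 3.* Put $m_s(A)=m(A+s)$. Let $\theta$ be a continuous linear functional on $\operatorname{cabv}(\mu,X)$ vanishing on $L^1_X$. We claim that $\theta(m_s)=0$ for almost every $s$.

Otherwise, after a change of sign, the set $E=\{s\mid\theta(m_s)>\eta\}$ has positive outer measure for some $\eta>0$. Let $B$ be a Borel hull of $E$. The function $x_B(t)=m(B+t)/\mu(B)$ is continuous with values in $X_0$, so it belongs to $L^1_X$. Since the $y_k$ norm $X_0$, the variation norm satisfies

$$\Big\|\frac1n\sum_{j=1}^n m_{s_j}-x_B\mu\Big\|\le\int_T\Delta_{B+t}(s_1+t,\dots,s_n+t)\,dt.\tag{21}$$

The right side is a Borel function on $B^n$. Its average tends to zero by Step 2, Fubini's theorem and bounded convergence. For large $n$ it is therefore less than $\eta/\|\theta\|$ on a Borel subset of $B^n$ of positive measure.

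Every such subset meets $E^n$. To see this, choose the coordinates successively in $E$, using Fubini's theorem to keep the remaining section of positive measure. But at a point of $E^n$, applying $\theta$ shows that the left side of (21) exceeds $\eta/\|\theta\|$. This contradiction proves the claim.

*Step 4.* Let $Q$ be a bounded projection of $\operatorname{cabv}(\mu,X)$ onto $L^1_X$. Apply Step 3 to the countably many functionals

$$m'\mapsto\langle(m'-Qm')(A),y_k\rangle,$$

where $A$ is an arc with rational endpoints. There is an $s$ for which all of them vanish at $m_s$.

Put $x=Qm_s$, and define $U:X\to\ell^\infty$ by $Ue=(\langle e,y_k\rangle)_k$. Then $Um_s(A)=\int_AUx(t)\,dt$ for all measurable $A$. These integrals lie in the closed subspace $UX_0$, so $Ux(t)\in UX_0$ almost everywhere. As $U$ is isometric on $X_0$, the measure $m_s$ has a Bochner density. Hence so does $m$. ∎

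**Corollary.** *Let $\mu$ be Lebesgue measure.*

(a) *If $X$ is strongly regular, then $L^1_X$ is complemented in $\operatorname{cabv}(\mu,X)$ if and only if $X$ has the Radon–Nikodým property.*

(b) *If $X$ is the dual of a separable space containing no copy of $\ell^1$, then $L^1_X$ is complemented in its bidual if and only if $X$ is separable.*

*Proof.* Part (a) follows from Theorem 5, since the two spaces coincide under the Radon–Nikodým property. In (b), sufficiency follows from Theorem 3, because dual spaces are constrained. For necessity, the dual of a space without $\ell^1$ is strongly regular [10, Chapter VI]. By (a) and Rao's theorem, $X$ has the Radon–Nikodým property. A dual of a separable space with this property is separable [6, Chapter VII]. ∎

The James tree space [13] is separable, contains no $\ell^1$, and has a nonseparable dual $X$. This $X$ is constrained. It contains no $c_0$, since it is strongly regular and $c_0$ is not. Yet $L^1_X$ is not complemented in its bidual. Thus weak compact generation in Theorem 3(b) cannot be replaced by the absence of $c_0$.

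*Remark.* Suppose that $X$ is separable and is the range of a projection $P$ on $X^{**}$ of norm $\lambda>1$. The mappings (17) then satisfy only $|\Phi_\nu w|\le\lambda|w|$, and the minimality argument does not apply. We do not know whether the usual axioms of set theory imply that $L^1_X$ is complemented in its bidual.

The conclusion does hold if Lebesgue measure extends to a countably additive measure on all subsets of $T$. Let $\nu$ be integration with respect to such an extension. Every $h_w$ is then Bochner integrable for it, and $\Phi_\nu w$ is the conditional expectation of $h_w$ given $\mathcal A$. Hence $\Phi_\nu$ itself projects $W$ onto $L^\infty_X$. Step 4 of the proof of Theorem 2, together with (18), gives projections of norm at most $\lambda$ onto all the spaces $L^p_X$. By Solovay [21], the existence of such an extension is consistent relative to the existence of a measurable cardinal.
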